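\documentclass[11pt,letterpaper]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm}
\usepackage[noend]{algpseudocode}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\eps}{\varepsilon}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Hc}{\mathcal{H}}
\newcommand{\Cc}{\mathcal{C}}
\newcommand{\Fc}{\mathcal{F}}
\newcommand{\Nc}{\mathcal{N}}
\newcommand{\opt}{\mathrm{opt}}
\newcommand{\Lap}{\mathrm{Lap}}
\newcommand{\Viol}{\mathrm{Viol}}
\newcommand{\Bas}{\mathrm{Bas}}
\newcommand{\Proj}{\mathrm{Proj}}
\newcommand{\Match}{\mathsf{Match}}
\newcommand{\Far}{\mathsf{Far}}
\newcommand{\one}{\mathbf{1}}
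\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{How Finely Can Two Parties Privately Assess Data Sharing?\\
Near-Optimal Testers for Halfspaces and Optimal Testers for Thresholds}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Alice and Bob hold labeled datasets over a public domain of size $m$. Under pure $\eps$-two-party differential privacy, they want to decide whether some classifier fits all of their records or every classifier makes at least $t$ mistakes. Haghifam, Patel, Blum, Fanti and Ziani introduced this problem and asked for the smallest achievable \emph{resolution} $t$. For halfspaces in $\R^d$, they proved an upper bound of $\tilde O(d^3\log m/\eps)$ and a lower bound of $\Omega(d\log(m/d)/\eps)$.

We show that their lower bound is tight up to a factor of $\log\log d$. For every domain and every dataset size, we give a tester with resolution $O(d\log(2+m/d)\log\log(4d)/\eps)$. It uses $O(\log(2+m/d))$ rounds, allows arbitrary labels on both sides, and accepts even when the best classifier makes a small constant fraction of $t$ mistakes. For thresholds on the real line, we remove the remaining logarithmic factor and show that the optimal resolution is $\Theta(\log\log m/\eps)$.
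\end{abstract}

\section{Introduction}

Two institutions that are considering joint training would first like to know whether their data agree. If no classifier in the intended class fits the union of their records, they should learn this before paying for the collaboration. The records are sensitive, however, and there may be nobody whom both sides trust to look at them.

Haghifam, Patel, Blum, Fanti and Ziani~\cite{HPBFZ26} recently cast this situation as a testing problem under two-party differential privacy (DP). The quality of a tester is the smallest number of unavoidable mistakes that it can detect. They bounded this number for thresholds and for halfspaces, leaving a logarithmic gap in the first case and a gap of about $d^2$ in the second. This paper closes the first gap and reduces the second to $\log\log d$.

\subsection{How Much Does the Absence of a Curator Cost?}

For a class $\Hc$ of classifiers on a public domain $\X$ of size $m$, and datasets $S_A,S_B\in(\X\times\{\pm1\})^n$, let
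\[
\opt_\Hc(S_A,S_B):=\min_{h\in\Hc}\ \sum_{P\in\{A,B\}}\ \sum_{(x,y)\in S_P}\one\{h(x)\ne y\}.
\]
A curator who sees both datasets can release this number with error $O(1/\eps)$. Without a curator, the parties must tell each other enough to carry out the minimization, and every message has to be private.

For halfspaces, the protocol of~\cite{HPBFZ26} pays three separate factors of $d$ for this exchange. One is for the number of rounds, one is for the choice made in each round, and one is for replacing the set of good classifiers by its convex hull. Their lower bound accounts for only one of the three. We show that the other two can be avoided.

\subsection{Problem Formalization}

We use the testing problem of~\cite[Definition~1.2]{HPBFZ26}, with a general failure probability.

\begin{definition}[Private tester]\label{def:tester}
A two-party protocol with common output in $\{\Match,\Far\}$ is an \emph{$\eps$-private tester for $\Hc$ with resolution $t$ and failure probability $\beta$} if the following hold for datasets of size $n$.
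\begin{enumerate}
\item \emph{Privacy.} The protocol is $\eps$-two-party DP (Definition~\ref{def:dp}) on all inputs.
\item \emph{Soundness.} If $\opt_\Hc(S_A,S_B)\ge t$, it outputs $\Far$ with probability at least $1-\beta$.
\item \emph{Completeness.} If $\opt_\Hc(S_A,S_B)=0$, it outputs $\Match$ with probability at least $1-\beta$.
\end{enumerate}
When $\beta$ is not mentioned, it is $0.1$.
\end{definition}

In the \emph{disjoint-label} setting, Alice's labels are all $-1$ and Bob's are all $+1$. The known lower bounds hold already there, while our upper bounds hold for arbitrary labels.

\begin{center}
\fbox{\parbox{0.85\textwidth}{\centering\bfseries Can a private tester reach the known lower bounds on the resolution?}}
\end{center}

\subsection{Our Results}

The answer is yes for thresholds, and yes up to $\log\log d$ for halfspaces. Table~\ref{tab:results} compares the bounds.

\subsubsection{Thresholds on the Real Line}

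The class $\Hc_{\mathrm{thr}}$ consists of the classifiers that label $x\in\R$ positive exactly when $x\ge\theta$, for $\theta\in\R$.

\begin{theorem}[Informal version of Theorem~\ref{thm:thr} and Corollary~\ref{cor:mixed}]
For every domain $\X\subset\R$ of size $m\ge4$ and every $\eps\in(0,1]$, there is an $\eps$-private tester for $\Hc_{\mathrm{thr}}$ with resolution $t$ whenever $n\ge t\gtrsim\log\log m/\eps$.
\end{theorem}

On every sufficiently large domain, any tester with $t\le n$ needs $t\gtrsim\log\log m/\eps$~\cite[Theorem~3.1]{HPBFZ26}. The dependence on both $m$ and $\eps$ is therefore optimal.

\subsubsection{Halfspaces in Higher Dimension}

The class $\Hc_{\mathrm{hs}}$ consists of the classifiers $h_w$, $w\in\R^d$, that label $x$ positive exactly when $\ip wx\ge0$. The following is our main result.

\begin{theorem}[Informal version of Theorem~\ref{thm:hs}]\label{thm:informal}
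For every domain $\X\subset\R^d$ of size $m$, every $n$ and every $\eps\in(0,1]$, there is an $\eps$-private tester for $\Hc_{\mathrm{hs}}$ with resolution $t$ whenever
\[
t\gtrsim\frac{d\log(2+m/d)}{\eps}\cdot\log\log(4d).
\]
\end{theorem}

This has several consequences.
\begin{itemize}
\item \textbf{The cost of the dimension is nearly linear.} By~\cite[Theorem~4.1]{HPBFZ26}, there are constants $d_0,C_0,\eps_0$ such that for $d\ge d_0$ and $m\ge C_0d$, some domain forces $t\gtrsim d\log(m/d)/\eps$ whenever $\eps\le\eps_0$ and $n\ge C_0md\log(m/d)/\eps$. Theorem~\ref{thm:informal} is within a factor $O(\log\log d)$ of this bound throughout that range.
\item \textbf{Exact order in fixed dimension.} For every fixed $d\ge d_0$, the worst-case resolution in that range is $\Theta(\log m/\eps)$. The earlier upper bound had an extra factor of $\log\log m$.
\item \textbf{Tolerance and fewer rounds.} The tester accepts whenever $\opt\le ct$, for a universal constant $c>0$. It uses $O(\log(2+m/d))$ rounds, compared with $O(d\log m)$ in~\cite{HPBFZ26}.
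\end{itemize}

We do not know whether the factor $\log\log d$ is necessary, and we do not improve the lower bounds for small $n$. Our halfspace tester, like the earlier one, is not computationally efficient. Its messages can be long, and we have not optimized constants.

\begin{table}[t]
\centering\small
\renewcommand{\arraystretch}{2.1}
\begin{tabular}{cccc}
\toprule
\textbf{Class}&\textbf{Upper bound of \cite{HPBFZ26}}&\textbf{This paper}&\textbf{Lower bound of \cite{HPBFZ26}}\\
\midrule
Thresholds&$\dfrac{\log\log m}{\eps}\log\dfrac{\log\log m}{\eps}$&$\dfrac{\log\log m}{\eps}$&$\dfrac{\log\log m}{\eps}$\\
Halfspaces&$\dfrac{d^2\log m}{\eps}(d+\log\log m)$&$\dfrac{d\log(m/d)}{\eps}\log\log d$&$\dfrac{d\log(m/d)}{\eps}$\\
\bottomrule
\end{tabular}
\caption{Worst-case resolution for large $n$, up to constant factors. The halfspace row is for $d\ge d_0$, $m\ge C_0d$ and $\eps\le\eps_0$.}
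\label{tab:results}
\end{table}

\subsection{Technical Overview}

\subsubsection{Algorithm for Thresholds: Searching with One-Bit Messages}

As in~\cite{HPBFZ26}, the task reduces to comparing two ordered blocks of $k=\Theta(t)$ binary strings, and the parties search for a prefix length at which the blocks begin to separate. The earlier protocol makes every step of the search accurate. We let each step produce a single biased coin flip, at privacy cost $O(1/k)$. The bias is monotone in the prefix length, so noisy binary search finds a suitable length with $O(\log\log m)$ flips. One statistic per party then reveals the order.

\subsubsection{Algorithm for Halfspaces: Reweighting Classifiers and Domain Points}

We never take the convex hull of a party's good classifiers, and we do not split the privacy budget evenly among the rounds. The protocol rests on three ideas.

\paragraph{Mistakes cluster in the Far case.} Suppose every halfspace makes at least $t$ mistakes. Then every distribution on halfspaces has a subset of mass $2^{-O(d)}$ in which a typical pair makes $\Omega(t)$ of \emph{the same} mistakes (Lemma~\ref{lem:cluster}). The dimension affects only the mass of the cluster. It does not reduce the number of shared mistakes.

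In each round, the parties hold a public distribution $\nu$ on classifiers. Each releases synthetic measures that reproduce its clusters, and the classifiers in these clusters are \emph{flagged}. In the Far case all but $2^{-\Omega(d)}$ of $\nu$ is flagged, while a good classifier is flagged only rarely. Flagged classifiers lose a factor $2^{d+1}$ of their weight. There are $2^{O(d\log(2+m/d))}$ classifiers, so $T=O(\log(2+m/d))$ rounds separate the two cases.

\paragraph{Privacy is charged to individual domain points.} A single round may cost some domain point a constant fraction of the whole budget, so ordinary composition would lose a factor $T$. We arrange that such points are rare under any public distribution $p$ of our choice. Adding a record $z$ raises the probability of a message by a factor at most $e^{\kappa r(z)}$, where $\kappa$ is a parameter, $r$ is determined by the message, and $\E_{z\sim p}e^{r(z)}=O(1)$. Taking $p(z)$ exponential in the past charges of $z$ keeps every total charge at $O(T)$, so we can afford $\kappa=\Theta(1/T)$. Subsampling at rate $\Theta(\eps)$ turns this one-sided guarantee into pure DP~\cite{GKKMS24}.

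\paragraph{Sampled measures are locally optimal.} A synthetic measure is obtained from a public base measure by multiplicative updates. We draw it from the exponential mechanism, with the law of a public random walk of updates as the prior. One further step of the walk is then unlikely to improve the score much (Lemma~\ref{lem:local}). So to exclude a defect, it suffices to show that the walk repairs it with probability $2^{-O(d)}$, or with smaller probability and a proportionally larger gain. A missed cluster is repaired using a random pair of classifiers. A wrongly flagged classifier is repaired through a chain of $O(\log\log d)$ approximations of its mistake set (Lemma~\ref{lem:repair}). This chain is the only source of the extra factor.

\subsection{Related Work}

\paragraph{Private Data Appraisal and Two-Party Privacy.} The closest work is~\cite{HPBFZ26}, which to our knowledge has the best previous $n$-independent bounds for this problem. We take from it the model, both lower bounds, the reduction of thresholds to ordered blocks, and the idea of eliminating classifiers from a finite public set. The two-party privacy notion and its connection to information complexity were developed in~\cite{MMPRTV10}.

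\paragraph{Private Query Release and Individual Accounting.} Any mechanism for releasing halfspace counts gives a tester. Under pure DP, the additive error bounds of the net mechanism~\cite{BLR13}, the relative-error mechanism PREM~\cite{GGKKKMS25} and the square-root-rate mechanism of Fitzsimons~\cite{Fit26} all grow polynomially with $n$. Our updates are those of private multiplicative weights~\cite{HR10}. Fitzsimons also selects an entire sequence of such updates at once, with a different distribution and analysis. The one-sided analysis of repeated exponential mechanisms~\cite{MT07}, and its conversion to DP by subsampling, are due to Ghazi, Kamath, Kumar, Manurangsi and Sealfon~\cite{GKKMS24}. Our base measure is a smoothed version of a proportionally fair allocation~\cite{Kel97}.

\paragraph{Distributed Learning and Geometric Sampling.} Braverman, Kol, Moran and Saxena~\cite{BKMS19} introduced halfspace containers in their study of the non-private problem. We use their bound at the last link of our chain. The proof of the clustering lemma combines the counting argument of Clarkson and Shor~\cite{CS89} with Matou\v{s}ek's walk through the bases of a linear program with few violated constraints~\cite{Mat95}. Its sampling step is of the type studied in~\cite{CGLS15}. Reweighting of classifiers goes back to weighted majority~\cite{LW94}.

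\paragraph{Noisy Binary Search.} Noisy search over prefix lengths is the classical route to an optimal Greater-Than protocol~\cite{FRPU94,Nis93}. We need the version with monotone coin biases, introduced by Karp and Kleinberg~\cite{KK07} and sharpened by Gretta and Price~\cite{GP23}.

\section{Preliminaries}

\subsection{Notations}

Let $Z:=\X\times\{\pm1\}$, so $|Z|=2m$. We identify a dataset with its multiplicity function $S:Z\to\{0,1,\dots\}$, and $S+z$ denotes $S$ with one more copy of $z$. For functions $\lambda,\ell$ on a finite set, write $\lambda(U):=\sum_{z\in U}\lambda(z)$ and $\ip\lambda\ell:=\sum_z\lambda(z)\ell(z)$. We write $\one_U$ for an indicator function, $x_+:=\max\{x,0\}$, and $\nu|_\Cc$ for a distribution $\nu$ conditioned on $\Cc$. The symbol $\log$ denotes the base-two logarithm. Two datasets are \emph{neighbors} if one is obtained from the other by replacing a record.

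\subsection{Two-Party DP and One-Sided Privacy}

A party's \emph{view} comprises its input, its coins, the public coins and the transcript.

\begin{definition}[Two-party DP~\cite{MMPRTV10}]\label{def:dp}
A protocol is \emph{$\eps$-two-party DP} if replacing either party's dataset by a neighbor multiplies the probability of every event in the other party's view by at most $e^\eps$.
\end{definition}

The next lemma is~\cite[Lemma~3.1]{GKKMS24}, adapted to replacement.

\begin{lemma}\label{lem:subsample}
Let $g\ge0$ be a function on datasets with $g(R+z)\le e^2g(R)$ for all $R$ and $z$. For $\eps\in(0,1]$, let $\bar g(S):=\E\,g(R)$, where $R$ keeps each record of $S$ independently with probability $q=\eps/8$. Then $\bar g(S)\le e^\eps\bar g(S')$ for all neighbors $S,S'$.
\end{lemma}

\begin{proof}
For all $S_0$ and $z$, conditioning on whether the extra record is kept gives
$(1-q)\bar g(S_0)\le\bar g(S_0+z)\le(1+(e^2-1)q)\bar g(S_0)$.
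For $q\le1/8$, the ratio of the two factors is at most $e^{8q}$.
\end{proof}

\section{Thresholds in One Dimension}

We work in the disjoint-label setting until Corollary~\ref{cor:mixed}.

\subsection{Structural Properties}

Let $k=\lfloor t/2\rfloor$ and $b=\lceil\log m\rceil+1$. Encode each point by its rank in $\X$, written in binary, followed by the bit $1$ for Alice and $0$ for Bob. Let $\mathsf A$ be the multiset of Alice's $k$ largest strings and $\mathsf B$ that of Bob's $k$ smallest. By~\cite[Lemma~3.5]{HPBFZ26},
\begin{equation}\label{eq:ordered}
\opt=0\ \Longrightarrow\ \max\mathsf A<\min\mathsf B,\qquad\qquad
\opt\ge t\ \Longrightarrow\ \min\mathsf A>\max\mathsf B.
\end{equation}
Replacing a record replaces at most one element of the corresponding block.

Let $g(j)$ be the probability that independent uniform $x\in\mathsf A$ and $x'\in\mathsf B$ agree in their first $j$ bits. Then $g$ is nonincreasing, $g(0)=1$ and $g(b)=0$. For $j<b$ and $v\in\{0,1\}^j$, define $s_v(x)$ to be $0$ if the length-$j$ prefix of $x$ is smaller than $v$, to be $1$ if $x$ begins with $v0$, to be $2$ if $x$ begins with $v1$, and to be $3$ otherwise. For a block $\mathsf S$, let $f_v(\mathsf S)$ be the fraction of its elements that begin with $v$, and put
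\[
\Gamma_j(\mathsf S):=\max_{v\in\{0,1\}^j}\Big\{\frac1k\sum_{x\in\mathsf S}s_v(x)-10\big(0.7-f_v(\mathsf S)\big)_+\Big\}.
\]
Replacing one element changes $\Gamma_j$ by at most $13/k$.

\begin{lemma}\label{lem:order}
Suppose $g(j)>0.7$ and $g(j+1)<0.9$. If $\opt=0$, then $\Gamma_j(\mathsf B)-\Gamma_j(\mathsf A)>0.1$. If $\opt\ge t$, then $\Gamma_j(\mathsf A)-\Gamma_j(\mathsf B)>0.1$.
\end{lemma}

\begin{proof}
By~\eqref{eq:ordered} and symmetry, we may assume $\max\mathsf A<\min\mathsf B$. Two strictly ordered blocks share at most one prefix of length $j$, and here they share one, say $v$. Thus $f_v(\mathsf A)f_v(\mathsf B)=g(j)>0.7$, and both factors exceed $0.7$. For either block, the expression defining $\Gamma_j$ is nonnegative at $v$ and at most $3-4<0$ at every other prefix. Hence
\[
\Gamma_j(\mathsf B)-\Gamma_j(\mathsf A)=\E\,[s_v(x')-s_v(x)].
\]
Since $s_v$ is nondecreasing, $s_v(x')\ge s_v(x)$. Since both blocks contain a string beginning with $v$, we have $s_v(x)\le2$ and $s_v(x')\ge1$. The two values can therefore be equal only if $x$ and $x'$ share $j+1$ bits. So the expectation is at least $1-g(j+1)>0.1$.
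\end{proof}

\subsection{Main Algorithm}

To \emph{flip coin $j$}, the parties draw a fresh public uniform vector $a\in\{0,1\}^j$ and set $\chi(x):=(-1)^{a_1x_1+\dots+a_jx_j}$. Alice sends a random sign with mean $\frac1{2k}\sum_{x\in\mathsf A}\chi(x)$, and Bob independently does the same for $\mathsf B$. The coin shows heads if the signs differ. The mean of $\chi(x)\chi(x')$ is $1$ if $x$ and $x'$ agree in their first $j$ bits, and $0$ otherwise. So the product of the signs has mean $g(j)/4$, and heads has probability $1/2-g(j)/8$.

\begin{algorithm}[ht]
\caption{Tester for thresholds}\label{alg:thr}
\begin{algorithmic}[1]
\State Form the blocks $\mathsf A$ and $\mathsf B$.
\State Run the search of Lemma~\ref{lem:nbs} on coins $0,\dots,b$ with failure probability $\beta/2$, obtaining $j$.
\State Alice releases $\Gamma_j(\mathsf A)+\Lap(26/(k\eps))$, and Bob releases $\Gamma_j(\mathsf B)+\Lap(26/(k\eps))$.
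\State \Return $\Match$ if Bob's value is larger, and $\Far$ otherwise.
\end{algorithmic}
\end{algorithm}

\begin{theorem}[Upper bound for thresholds]\label{thm:thr}
There is a universal constant $C$ such that for all $m\ge4$, $\eps\in(0,1]$, $\beta\in(0,1/3]$ and
\[
n\ge t\ge C\,\frac{\log\log m+\log(1/\beta)}{\eps},
\]
Algorithm~\ref{alg:thr} is an $\eps$-private tester for $\Hc_{\mathrm{thr}}$ with resolution $t$ and failure probability $\beta$ in the disjoint-label setting.
\end{theorem}

\begin{proof}
Each sign takes either value with probability at least $1/4$, and a replacement changes that probability by at most $1/(2k)$. So each flip is $(2/k)$-DP. The search makes $Q=O(\log\log m+\log(1/\beta))$ flips, and $2Q/k\le\eps/2$ for large $C$. The last release is $(\eps/2)$-DP by the Laplace mechanism. Privacy follows by composition.

The heads probabilities are nondecreasing, from $3/8$ to $1/2$. By Lemma~\ref{lem:nbs}, with probability at least $1-\beta/2$ the search returns $j$ with $g(j)>0.7$ and $g(j+1)<0.9$. Both Laplace variables are smaller than $1/20$ in absolute value, except with probability $2e^{-k\eps/520}\le\beta/2$. On these events the output is correct by Lemma~\ref{lem:order}.
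\end{proof}

\begin{corollary}[Mixed labels for thresholds]\label{cor:mixed}
With a larger constant $C$, the same resolution is achievable for arbitrary labels.
\end{corollary}

\begin{proof}
The proof of~\cite[Corollary~3.13]{HPBFZ26} is a black-box reduction. It makes two disjoint-label tests on a domain of size $m+2$ with parameters $\eps/4$, $\beta/4$ and $\lceil t/4\rceil$. It also makes two Laplace releases, which need only $t\gtrsim\log(4/\beta)/\eps$. Use Theorem~\ref{thm:thr} for the two tests.
\end{proof}

\section{Halfspaces in High Dimensions}

Labels are arbitrary in this section. Put
\[
D:=d+1,\qquad J:=\lceil\log\log(4d)\rceil\ge1.
\]
Fix a finite set $W\subset\R^d$ with one vector for each labeling of $\X$ by a halfspace. Let $V(w)\subseteq Z$ be the set of labeled points that $h_w$ misclassifies. The family $\{V(w)\}$ has VC dimension at most $d$, and by the Sauer--Shelah lemma,
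\begin{equation}\label{eq:sauer}
|W|\le\binom{m+d}{d}\le(2+m/d)^{3d}.
\end{equation}

For $z=(x,y)$, let $a_z:=-yx$. Let $b_z:=0$ if $y=+1$ and $b_z:=-1$ if $y=-1$. Every $v\in\R^d$ with $\ip{a_z}v\le b_z$ classifies $z$ correctly. After scaling $W$ by a large positive number, we may assume that
\begin{equation}\label{eq:linear}
z\in V(w)\iff\ip{a_z}w>b_z\qquad(w\in W,\ z\in Z).
\end{equation}

\subsection{Structural Results and Tools}

\subsubsection{Mistakes Cluster}

\begin{lemma}[Clustering]\label{lem:cluster}
Let $k\ge16D$, and let $S$ be a dataset with $S(V(w))\ge k$ for all $w\in W$. For every distribution $\nu$ on $W$, there is a subset $\Cc$ of its support with $\nu(\Cc)\ge4^{-D}$ and
\[
\Pr_{w,w'\sim\nu|_\Cc}\Big[S\big(V(w)\cap V(w')\big)\ge\frac k{3000}\Big]\ge\frac12 .
\]
\end{lemma}

\begin{proof}
We regard copies of a point as distinct records.

\paragraph{Step 1: a nondegenerate program.} Let $\varrho:=1+\max_{w\in W}\|w\|$. By compactness and the finiteness of $Z$, there is $\delta>0$ with the following property. If some of the inequalities $\ip{a_z}v\le b_z$ hold up to an additive $\delta$ at a common point of norm at most $\varrho$, then these inequalities have an exact common solution. To a record $i$ at the point $z$, associate the constraint
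\[
\ip{a_z}v-\frac{\delta}{2\varrho}\,s\le b_z+\delta_i\qquad\text{on }(v,s)\in\R^D.
\]
Choose the $\delta_i\in(0,\delta/2)$ so that, at every point of $\R^D$, the tight constraints have linearly independent normals. This only requires the vector $(\delta_i)$ to avoid finitely many hyperplanes. The constraints have three properties.
\begin{enumerate}
\item[(P1)] They are jointly feasible, by taking $s$ large.
\item[(P2)] For $w\in W$, the point $(w,0)$ satisfies the constraint of every record that $w$ classifies correctly.
\item[(P3)] A point of norm at most $\varrho$ violates at least $k$ constraints. Indeed, by the choice of $\delta$, one halfspace correctly classifies all records whose constraints it satisfies.
\end{enumerate}

For a set $F$ of records, let $\xi(F)$ be the unique point of least norm satisfying their constraints. Call every such point an \emph{optimum}. For an optimum $\xi$, let $\Viol(\xi)$ be the set of all records whose constraints it violates. The vector $-\xi$ is a nonnegative combination of the tight normals, and this representation is unique. Let $\Bas(\xi)$ be the set of records with positive coefficient, so $|\Bas(\xi)|\le D$. By the Karush--Kuhn--Tucker conditions,
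\begin{equation}\label{eq:kkt}
\xi(F)=\xi\iff\Bas(\xi)\subseteq F\ \text{ and }\ F\cap\Viol(\xi)=\emptyset .
\end{equation}
If $F$ contains each record independently with probability $x$, then~\eqref{eq:kkt} gives
\begin{equation}\label{eq:cs}
\sum_\xi x^{|\Bas(\xi)|}(1-x)^{|\Viol(\xi)|}=1.
\end{equation}

\paragraph{Step 2: a good sample.} Let $R$ contain each record independently with probability $\rho:=16D/k$. Call an optimum $\xi$ \emph{misleading} if $|\Viol(\xi)|\ge k$, $\Bas(\xi)\subseteq R$ and $|\Viol(\xi)\cap R|<D$. For $v\ge k$, Markov's inequality applied to $2^{-\mathrm{Bin}(v,\rho)}$ gives
\[
\Pr[\mathrm{Bin}(v,\rho)<D]\le2^D(1-\rho/2)^v\le2^De^{-\rho k/4}(1-\rho/4)^v .
\]
Also $\rho^{|\Bas(\xi)|}\le4^D(\rho/4)^{|\Bas(\xi)|}$, and $\Bas(\xi)$ is disjoint from $\Viol(\xi)$. By~\eqref{eq:cs} with $x=\rho/4$, the expected number of misleading optima is at most $(8e^{-4})^D<1/4$.

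Call a pair $(w,w')$ \emph{misleading} if $S(V(w)\cap V(w'))<k/3000$ although at least $D$ records of $R$ are misclassified by both. A fixed pair is misleading with probability at most $(\rho k/3000)^D/D!\le(16e/3000)^D\le64^{-D}$. Since $D\ge2$, with probability at least $7/8$ the misleading pairs have $(\nu\otimes\nu)$-mass at most $16^{-D}/2$. Fix an $R$ with this property and with no misleading optimum.

\paragraph{Step 3: few centers.} Call an optimum $\xi$ a \emph{center} if $\Bas(\xi)\subseteq R$ and $|\Viol(\xi)\cap R|=D$. For a uniformly random $F\subseteq R$, each center equals $\xi(F)$ with probability at least $4^{-D}$, by~\eqref{eq:kkt}. Hence there are at most $4^D$ centers.

We claim that every $w\in W$ misclassifies all of $\Viol(\xi)\cap R$ for some center $\xi$. Start from $\xi_0=\xi(R)$. As long as $\Bas(\xi_j)$ contains a record $i$ that $w$ misclassifies, put
\[
\xi_{j+1}:=\xi\big(R\setminus(\Viol(\xi_j)\cup\{i\})\big).
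\]
By~\eqref{eq:kkt}, $\xi_j=\xi(R\setminus\Viol(\xi_j))$ and $\xi_{j+1}\ne\xi_j$. So $\|\xi_{j+1}\|<\|\xi_j\|$, and the walk ends. We have $\Viol(\xi_0)\cap R=\emptyset$ and
\[
\Viol(\xi_{j+1})\cap R\subseteq(\Viol(\xi_j)\cap R)\cup\{i\}.
\]
Thus $w$ misclassifies every record of $\Viol(\xi_j)\cap R$, and the size of this set grows by at most one per step.

At the last point $\xi$ of the walk, $w$ classifies all of $\Bas(\xi)$ correctly. Since $\xi=\xi(\Bas(\xi))$, (P2) gives $\|\xi\|\le\|w\|$, and (P3) gives $|\Viol(\xi)|\ge k$. As $\xi$ is not misleading, $|\Viol(\xi)\cap R|\ge D$. The walk therefore passes through a center, which proves the claim.

Assign each $w$ in the support of $\nu$ to such a center. Some center receives a set $\Cc$ of mass at least $4^{-D}$. Every pair from $\Cc$ has $D$ common mistakes in $R$. These pairs have total mass at least $16^{-D}$, so misleading pairs account for at most half of it.
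\end{proof}

\subsubsection{Models and Local Optimality}

A \emph{model} is a function $\ell:Z\to[0,\infty)$. Given a \emph{base measure} $\lambda_0:Z\to(0,\infty)$, the synthetic measure of $\ell$ and its score on a dataset $S$ are
\[
\lambda_\ell(z):=\lambda_0(z)e^{\ell(z)},\qquad\Psi_S(\ell):=\ip S\ell-\lambda_\ell(Z).
\]
For $U\subseteq Z$ and $h\in\R$,
\begin{equation}\label{eq:gain}
\Psi_S(\ell+h\one_U)-\Psi_S(\ell)=h\,S(U)-(e^h-1)\lambda_\ell(U).
\end{equation}

Let $\mathsf K$ be a Markov kernel on a bounded set of models containing $0$, with every $\mathsf K(\ell,\cdot)$ finitely supported. Define the countably supported prior $\pi:=\sum_{j\ge0}2^{-j-1}\mathsf K^j(0,\cdot)$. For $\kappa>0$, the exponential mechanism with this prior has output distribution
\[
\mathsf{EM}_S(\ell)\ \propto\ \pi(\ell)\,e^{\kappa\Psi_S(\ell)}.
\]

\begin{lemma}[Local optimality]\label{lem:local}
Suppose that $\lambda_0$ and $\mathsf K$ do not depend on $S$. Then $\mathsf{EM}_{S+z}(\ell)\le e^{\kappa\ell(z)}\mathsf{EM}_S(\ell)$ for all $z$ and $\ell$. Moreover,
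\[
\Xi(\ell):=\E_{\ell'\sim\mathsf K(\ell,\cdot)}\,e^{\kappa(\Psi_S(\ell')-\Psi_S(\ell))}
\qquad\text{satisfies}\qquad
\E_{\ell\sim\mathsf{EM}_S}\,\Xi(\ell)\le2.
\]
\end{lemma}

\begin{proof}
Adding $z$ multiplies the weight of $\ell$ by $e^{\kappa\ell(z)}$. It cannot decrease the normalizing constant, because models are nonnegative. For the second claim, $\pi\mathsf K\le2\pi$ pointwise, so
\[
\E\,\Xi=\frac{\sum_{\ell'}(\pi\mathsf K)(\ell')e^{\kappa\Psi_S(\ell')}}{\sum_\ell\pi(\ell)e^{\kappa\Psi_S(\ell)}}\le2.\qedhere
\]
\end{proof}

\subsubsection{Repairing a Model}

Suppose a model attributes many mistakes to a classifier that in fact makes few. The next lemma gives a random update that exploits this without knowing the classifier or the data.

\begin{lemma}[Repair]\label{lem:repair}
There is a universal constant $C_2$ with the following property. Let $\ell$ be a model, let $Y\subseteq\{z:\ell(z)\ge1\}$ be nonempty, let $u\in(0,1]$, and put $G:=u\lambda_\ell(Y)/2$. There is a finitely supported distribution $\mathsf{Repair}(\ell,Y,u)$ on models, depending only on $\lambda_0,\ell,Y,u$, such that if a dataset $S$, some $w\in W$ and some $\kappa>0$ satisfy
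\[
\lambda_\ell(Y\cap V(w))\ge G,\qquad S(V(w))\le G/16,\qquad\kappa G\ge C_2D\big(J+\ln(1/u)\big),
\]
then $\E_{\ell'\sim\mathsf{Repair}(\ell,Y,u)}\,e^{\kappa(\Psi_S(\ell')-\Psi_S(\ell))}\ge e^{\kappa G/(64J)}$.
\end{lemma}

\begin{proof}
Write $\lambda=\lambda_\ell$, so that $\lambda(Y)=2G/u$. For $0\le j\le J$, put
\[
h_j:=2^j\ln(128J/u),\qquad\eta_j:=e^{-2h_j}.
\]
Note that $\eta_J\le2^{-2^J}\le1/(4d)$. Let $\Nc_j$ be the family of subsets of $Y$ given by Lemma~\ref{lem:haussler} with accuracy $\eta_j$ for $j<J$, and by Lemma~\ref{lem:containers} with accuracy $\eta_J$ for $j=J$. There is a universal $C_3$ with $\ln|\Nc_j|\le C_3Dh_j$ for all $j$.

The repair distribution chooses uniformly among the following $J+1$ kinds of update.
\begin{itemize}
\item \emph{Decrease.} Pick $E\in\Nc_0$ uniformly and output $\ell-\one_E$. This is a model because $\ell\ge1$ on $Y$.
\item \emph{Increase at scale $j$}, for $0\le j<J$. Pick $(E,E')\in\Nc_j\times\Nc_{j+1}$ uniformly and output $\ell+h_j\one_{E\setminus E'}$.
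\end{itemize}
Put $C_4:=3C_3+1$. Since $\ln(J+1)\le h_0$, each particular decrease has probability at least $e^{-C_4Dh_0}$, and each particular increase at scale $j$ has probability at least $e^{-C_4Dh_j}$.

Now fix $S$ and $w$. Choose $E_j\in\Nc_j$ with $\lambda(E_j\triangle(Y\cap V(w)))\le\eta_j\lambda(Y)$ for all $j$, and with $E_J\subseteq V(w)$.

\paragraph{Case 1: $S(E_0)\le G/8$.} We have $\lambda(E_0)\ge G-2\eta_0G/u\ge G/2$. By~\eqref{eq:gain}, decreasing on $E_0$ gains at least $(1-1/e)G/2-G/8\ge G/8$. This update alone contributes at least $\exp(\kappa G/8-C_4Dh_0)$ to the expectation. Since $h_0\le6(J+\ln(1/u))$, this is at least $e^{\kappa G/16}$ for large $C_2$.

\paragraph{Case 2: $S(E_0)>G/8$.} We have $S(E_J)\le G/16$ and $E_0\subseteq E_J\cup\bigcup_{j<J}(E_j\setminus E_{j+1})$. So some $U=E_j\setminus E_{j+1}$ has $S(U)\ge G/(16J)$. On the other hand $\lambda(U)\le2\eta_j\lambda(Y)$, which gives
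\[
e^{h_j}\lambda(U)\le\frac{4G}{u}e^{-h_j}\le\frac G{32J}.
\]
By~\eqref{eq:gain} and $h_j\ge1$, increasing on $U$ at scale $j$ gains at least $h_jG/(32J)$. This update contributes at least
\[
\exp\Big(h_j\Big(\frac{\kappa G}{32J}-C_4D\Big)\Big)\ge e^{\kappa G/(64J)}
\]
when $C_2\ge64C_4$.
\end{proof}

\subsection{Private Flagging of Classifiers}

We now describe what one party does in one round. The public inputs are distributions $\nu$ on $W$ and $p$ on $Z$, both with full support, numbers $\kappa,\tau>0$, and the size bound $n$. A model $\ell$ is \emph{admissible} if
\begin{equation}\label{eq:admissible}
\sum_zp(z)e^{\ell(z)}\le400\qquad\text{and}\qquad p(z)e^{\ell(z)}\le\max\{p(z),1/D\}\ \text{ for all }z.
\end{equation}
The admissible models form a bounded convex set containing $0$.

Let $\sigma:=\nu\otimes\nu$. For a pair $\omega=(w,w')$, let $U_\omega:=V(w)\cap V(w')$. The counts $S(U_\omega)$ can have very different sizes, so we treat them in stages, from large to small. Put
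\[
M_i:=2^i\tau,\qquad\kappa_i:=2^{-i/2}\kappa/4,\qquad\gamma_i:=2^{-i-6D-5},\qquad\alpha_i:=2^{3i/4-12}\tau.
\]
Let $I\ge0$ be the least integer with $M_I\ge n$. Stage $i\in\{I,\dots,0\}$ has a public set $\Omega_i\subseteq W^2$ of \emph{active} pairs, from which it builds four public objects.

\paragraph{The base measure.} Consider the functions $y:\Omega_i\to[0,\infty)$ with $y\le\sigma/\gamma_i$ pointwise and $\sum_\omega y(\omega)\le1$. For such $y$, let
\[
\theta_y(z):=2^{i-I}+\sum_{\omega\in\Omega_i:\,z\in U_\omega}y(\omega)\ \in(0,2].
\]
Fix a $y$ maximizing $\sum_zp(z)\ln\theta_y(z)$, write $\theta=\theta_y$, and set
\[
\lambda_0(z):=\frac{M_i\,p(z)}{100\,\theta(z)}.
\]

\paragraph{The projection.} Given a model, first lower each coordinate as little as possible to meet the second condition in~\eqref{eq:admissible}. Then replace the resulting model $\ell$ by $(\ell-s\theta)_+$, for the least $s\ge0$ that meets the first condition. Call this map $\Proj$. Its values are admissible.

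\paragraph{The flagged set of a model.} A \emph{block} of $\ell$ is a pair $(Y,u)$ with
\[
Y\subseteq\{z:\ell(z)\ge1\},\qquad u\in(0,1],\qquad\lambda_\ell(Y)\ge\alpha_iu^{-3/2}.
\]
It \emph{covers} $w$ if $\lambda_\ell(Y\cap V(w))\ge u\lambda_\ell(Y)/2$. Build a list of blocks greedily, making choices by a fixed rule. As long as some block $(Y,u)$ covers previously uncovered classifiers of $\nu$-mass at least $8^{-D}u/2$, append it, and let $\nu_{Y,u}$ be the mass that it newly covers. The process ends because $W$ is finite, and $\sum\nu_{Y,u}\le1$. Let $\Fc_i(\ell)$ be the set of classifiers covered by the list.

\paragraph{The kernel.} From an admissible $\ell$, the kernel $\mathsf K_i$ moves to $\Proj(\ell')$, where $\ell'$ is drawn as follows.
\begin{itemize}
\item With probability $1/2$, draw $\omega\sim\sigma$ and let $\ell'=\ell+\one_{U_\omega}$.
\item For each listed block $(Y,u)$, with probability $\nu_{Y,u}/2$ draw $\ell'\sim\mathsf{Repair}(\ell,Y,u)$.
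\item With the remaining probability, let $\ell'=\ell$.
\end{itemize}

\begin{algorithm}[ht]
\caption{Private flagging: $\mathsf{Flag}(S;\nu,p,\kappa,\tau,n)$}\label{alg:flag}
\begin{algorithmic}[1]
\State $\Omega_I\gets W^2$.
\For{$i=I,I-1,\dots,0$}
\State Compute the base measure $\lambda_0$ and the kernel $\mathsf K_i$ from $\Omega_i$.
\State Release $\ell_i\sim\mathsf{EM}_S$, using $\lambda_0$, $\mathsf K_i$ and the parameter $\kappa_i$.
\State $\Omega_{i-1}\gets\{\omega\in\Omega_i:\lambda_{\ell_i}(U_\omega)\le M_i/8\}$.
\EndFor
\State \Return $\Fc\gets\bigcup_i\Fc_i(\ell_i)$ and $r\gets\sum_i(\kappa_i/\kappa)\,\ell_i$. \Comment{both are public}
\end{algorithmic}
\end{algorithm}

\begin{theorem}[Private flagging]\label{thm:flag}
There is a universal constant $C_1$ such that, if $\kappa\tau\ge C_1DJ$, then Algorithm~\ref{alg:flag} has the following properties.
\begin{enumerate}
\item For every possible message $o=(\ell_I,\dots,\ell_0)$, the function $r$ is admissible, and
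\[
\Pr[o\mid S+z]\le e^{\kappa r(z)}\Pr[o\mid S]\qquad\text{for all }S\text{ and }z.
\]
\item Suppose $S(Z)\le n$ and $S(z)\le\tau/(200D)$ for all $z$. With probability at least $1-2^{-6D-4}$:
\begin{enumerate}
\item every $w\in\Fc$ has $S(V(w))>2^{-17}\tau$;
\item every $\Cc\subseteq W\setminus\Fc$ with $\nu(\Cc)\ge8^{-D}$ has
$\Pr_{w,w'\sim\nu|_\Cc}[S(V(w)\cap V(w'))\ge\tau]<1/4$.
\end{enumerate}
\end{enumerate}
\end{theorem}

\begin{proof}
Since $\sum_i\kappa_i/\kappa<1$, the function $r$ is a convex combination of $0$ and the $\ell_i$, so it is admissible. Given the earlier releases, the base measure and kernel of a stage do not depend on $S$. Multiplying the bounds of Lemma~\ref{lem:local} over the stages proves part~1.

For part~2, let $\Xi_i$ be the function $\Xi$ of stage $i$. By Lemma~\ref{lem:local} and Markov's inequality, except with probability $\sum_{i\ge0}\gamma_i=2^{-6D-4}$,
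\begin{equation}\label{eq:good}
\Xi_i(\ell_i)\le2/\gamma_i\qquad\text{for all }0\le i\le I.
\end{equation}
We assume~\eqref{eq:good} from now on.

\paragraph{Step 1: the base is small on most active pairs.} We claim that in stage $i$,
\begin{equation}\label{eq:base}
\sigma\big(\{\omega\in\Omega_i:\lambda_0(U_\omega)>M_i/100\}\big)<\gamma_i.
\end{equation}
At the maximizer $y$, the partial derivative of $\sum_zp(z)\ln\theta_y(z)$ in the coordinate $\omega$ is
\[
g(\omega):=\sum_{z\in U_\omega}\frac{p(z)}{\theta(z)}=\frac{100\,\lambda_0(U_\omega)}{M_i}.
\]
Exchanging the order of summation gives $\ip yg\le1$. If~\eqref{eq:base} failed, then $\sigma$ conditioned on $\{\omega\in\Omega_i:g(\omega)>1\}$ would be a feasible $y'$ with $\ip{y'}g>1$. Moving from $y$ toward $y'$ would increase the objective, a contradiction.

\paragraph{Step 2: projection does not lower the score.} Consider the statement
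\begin{equation}\label{eq:inv}
\sum_{\omega\in\Omega_i}\sigma(\omega)\big(S(U_\omega)-M_i\big)_+\le\gamma_iM_i .
\end{equation}
We show that if it holds for some $i\ge0$, then $\Psi_S(\Proj(\ell))\ge\Psi_S(\ell)$ for every model $\ell$ in stage $i$.

The partial derivative of $\Psi_S$ in the coordinate $z$ is $S(z)-\lambda_\ell(z)$. While the first phase of the projection lowers $\ell(z)$, we have $p(z)e^{\ell(z)}\ge1/D$. Thus $\lambda_\ell(z)\ge M_i/(200D)\ge S(z)$, and the score does not decrease.

For the second phase,~\eqref{eq:inv} and the constraints on $y$ give
\[
\ip S\theta=2^{i-I}S(Z)+\sum_\omega y(\omega)S(U_\omega)\le M_i+\Big(M_i+\frac1{\gamma_i}\cdot\gamma_iM_i\Big)=3M_i .
\]
Write $\ell^s=(\ell-s\theta)_+$. Until the phase stops, $\sum_zp(z)e^{\ell^s(z)}\ge400$, and the coordinates with $\ell^s(z)=0$ contribute at most $1$ to this sum. So for all but finitely many such $s$,
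\[
\frac{d}{ds}\Psi_S(\ell^s)=\sum_{z:\,\ell^s(z)>0}\theta(z)\big(\lambda_{\ell^s}(z)-S(z)\big)\ge\frac{399}{100}M_i-3M_i>0 .
\]

\paragraph{Step 3: active pairs have few common mistakes.} We prove~\eqref{eq:inv} for $i=I,\dots,0,-1$ by induction. For $i=I$, its left side is zero. Suppose it holds for some $i\ge0$. For $\omega\in\Omega_{i-1}$, Step~2 and~\eqref{eq:gain} show that the move to $\Proj(\ell_i+\one_{U_\omega})$ gains at least $S(U_\omega)-M_i/4$. Hence~\eqref{eq:good} implies
\[
\frac12\sum_{\omega\in\Omega_{i-1}}\sigma(\omega)\,e^{\kappa_i(S(U_\omega)-M_i/4)}\le\frac2{\gamma_i}.
\]
Using $x_+\le e^{\kappa_ix}/\kappa_i$, we obtain
\[
\sum_{\omega\in\Omega_{i-1}}\sigma(\omega)\big(S(U_\omega)-M_i/2\big)_+\le\frac{4e^{-\kappa_iM_i/4}}{\gamma_i\kappa_i}\le\gamma_iM_i=\gamma_{i-1}M_{i-1}.
\]
The second inequality holds for large $C_1$, because $\kappa_iM_i\ge2^{i/2}C_1D/4$ while $\ln(1/\gamma_i)=O(D+i)$. This completes the induction. In particular, Step~2 applies in every stage.

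\paragraph{Step 4: good classifiers are not flagged.} Suppose that $S(V(w))\le2^{-17}\tau$ and that a listed block $(Y,u)$ of $\ell_i$ covers $w$. Put $G=u\lambda_{\ell_i}(Y)/2$. Then $G\ge\alpha_iu^{-1/2}/2\ge2^{-13}\tau$, so $S(V(w))\le G/16$. Also,
\[
\kappa_iG\ge2^{i/4-15}u^{-1/2}\,C_1DJ .
\]
For large $C_1$, Lemma~\ref{lem:repair} applies with parameter $\kappa_i$. Together with Step~2 and $\nu_{Y,u}\ge8^{-D}u/2$, it gives
\[
\Xi_i(\ell_i)\ge\frac{8^{-D}u}{4}\exp\big(2^{i/4-21}u^{-1/2}C_1D\big).
\]
For a large universal $C_1$, the right side exceeds $2/\gamma_i=2^{i+6D+6}$ for all $i\ge0$ and $u\in(0,1]$. This contradicts~\eqref{eq:good} and proves~(a).

\paragraph{Step 5: no cluster is missed.} Suppose that $\Cc$ violates~(b). By~\eqref{eq:inv} for $i=-1$, the pairs in $\Omega_{-1}$ with $S(U_\omega)\ge\tau$ have mass at most $\gamma_{-1}$. Every pair outside $\Omega_{-1}$ becomes inactive in some stage. Call $\omega$ \emph{captured in stage $i$} if $\omega\in\Omega_i\setminus\Omega_{i-1}$ and the base measure of that stage has $\lambda_0(U_\omega)\le M_i/100$. By~\eqref{eq:base}, the pairs with $S(U_\omega)\ge\tau$ that are never captured have mass at most
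\[
\sum_{i\ge-1}\gamma_i=2^{-6D-3}\le\nu(\Cc)^2/8.
\]
So a random pair from $\nu|_\Cc$ is captured with probability at least $1/8$. Since $\sum_{i\ge0}2^{-i/4}<8$, there is a stage $i$ in which it is captured with probability at least $2^{-i/4}/64$.

Fix that stage, and let $\mu$ be the restriction of $\lambda_{\ell_i}$ to $\{z:\ell_i(z)\ge1\}$. A pair captured in this stage has
\[
\mu(U_\omega)\ge\lambda_{\ell_i}(U_\omega)-e\lambda_0(U_\omega)\ge M_i/8-eM_i/100\ge M_i/16.
\]
Let $\phi(z):=\Pr_{w\sim\nu|_\Cc}[z\in V(w)]$. Then
\[
\int_0^12u\,\mu(\{\phi\ge u\})\,du=\sum_z\mu(z)\phi(z)^2=\E_{w,w'\sim\nu|_\Cc}\,\mu\big(V(w)\cap V(w')\big)\ge\frac{2^{-i/4}M_i}{1024}=4\alpha_i .
\]
Since $\int_0^12u\cdot\alpha_iu^{-3/2}\,du=4\alpha_i$, some $u\in(0,1]$ has $\mu(\{\phi\ge u\})\ge\alpha_iu^{-3/2}$. Thus $(Y,u)$ is a block for $Y:=\{z:\ell_i(z)\ge1,\ \phi(z)\ge u\}$.

For $w\sim\nu|_\Cc$, the ratio $\lambda_{\ell_i}(Y\cap V(w))/\lambda_{\ell_i}(Y)$ lies in $[0,1]$ and has mean at least $u$. It is therefore at least $u/2$ with probability at least $u/2$. So this block covers a subset of $\Cc$ of $\nu$-mass at least $8^{-D}u/2$. As $\Cc$ is disjoint from $\Fc_i(\ell_i)$, the greedy process could not have stopped. This contradiction proves~(b).
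\end{proof}

\subsection{Main Algorithm}

\paragraph{Overview of the algorithm.} Each party subsamples its data once. Since Theorem~\ref{thm:flag} needs bounded multiplicities, the party truncates them at a level $\Lambda$ and publishes a noisy version of the excess. The rounds then maintain two kinds of public counter. The counter $f(w)$ records how often $w$ has been flagged, and $c_P(z)$ records the charges that party $P$ has made to $z$. These counters determine the distributions $\nu$ and $p$ for the next round.

\begin{algorithm}[ht]
\caption{Tester for halfspaces}\label{alg:hs}
\begin{algorithmic}[1]
\State $T\gets\lceil24\log(2+m/d)+\log(3/\beta)/D\rceil$ and $\kappa\gets1/(7T)$.
\State $q\gets\eps/8$, \ $\tau\gets qt/36000$ and $\Lambda\gets\lfloor\tau/(200D)\rfloor$.
\For{each party $P\in\{A,B\}$}
\State Privately keep each record of $S_P$ independently with probability $q$, obtaining $R_P$.
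\State Privately draw independent integers $N_P(z)$, $z\in Z$, with $\Pr[N_P(z)=j]\propto e^{-|j|}$.
\State Keep $L_P\gets\min\{R_P,\Lambda\}$ private, and release $H_P\gets(R_P+N_P-\Lambda)_+$. \Comment{pointwise}
\EndFor
\State $\Fc_H\gets\{w\in W:(H_A+H_B)(V(w))\ge\tau\}$.
\State $f\gets0$ on $W$, and $c_A,c_B\gets0$ on $Z$.
\For{$T$ rounds}
\State Let $\nu(w)\propto2^{-Df(w)}$, and let $p_P(z)\propto e^{c_P(z)}$ for $P\in\{A,B\}$.
\State Each party $P$ runs $(\Fc_P,r_P)\gets\mathsf{Flag}(L_P;\nu,p_P,\kappa,\tau,n)$.
\State $f\gets f+\one_{\Fc_A\cup\Fc_B\cup\Fc_H}$, and $c_P\gets c_P+r_P$ for $P\in\{A,B\}$.
\EndFor
\State \Return $\Match$ if $\min_wf(w)\le T/4$, and $\Far$ otherwise.
\end{algorithmic}
\end{algorithm}

\begin{theorem}[Upper bound for halfspaces]\label{thm:hs}
There are universal constants $C,c>0$ with the following property. Let $\X\subset\R^d$ have size $m$, let $n\ge1$, $\eps\in(0,1]$ and $\beta\in(0,1)$, and let
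\[
t\ge C\,\frac{d\log(2+m/d)+\log(1/\beta)}{\eps}\cdot\log\log(4d).
\]
Then Algorithm~\ref{alg:hs} is an $\eps$-private tester for $\Hc_{\mathrm{hs}}$ with resolution $t$ and failure probability $\beta$, for arbitrary labels. Moreover, it outputs $\Match$ with probability at least $1-\beta$ whenever $\opt_{\Hc_{\mathrm{hs}}}(S_A,S_B)\le ct$.
\end{theorem}

\begin{proof}
By taking $C$ large, we may assume that
\begin{equation}\label{eq:tau}
\tau\ge C'JDT
\end{equation}
for as large a universal constant $C'$ as we need. In particular, $\kappa\tau\ge C_1DJ$. By~\eqref{eq:sauer} and the choice of $T$,
\begin{equation}\label{eq:T}
|W|<2^{DT/8}\qquad\text{and}\qquad2^{-DT}\le\beta/3 .
\end{equation}

\paragraph{Privacy.} We first show that $c_A(z)\le7T$ at the end of every possible execution. Let $\Phi:=\sum_ze^{c_A(z)}$, which starts at $2m$. A round multiplies $\Phi$ by $\sum_zp_A(z)e^{r_A(z)}\le400$. If $z$ is never charged, then $c_A(z)=0$. Otherwise, consider the last round with $r_A(z)>0$. In that round, admissibility gives $p_A(z)e^{r_A(z)}\le1/D$. Writing $\Phi$ for its value just before that round, the final value of $e^{c_A(z)}$ is
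\[
\Phi\cdot p_A(z)e^{r_A(z)}\le\frac{2m}{D}\cdot400^T\le e^{7T}.
\]

Now fix Bob's input, Bob's coins and a transcript. Let $g(R)$ be the probability of this transcript when $R_A=R$. It is either identically zero or the product of the probability of $H_A$ and the probabilities of Alice's $T$ flagging messages. The public inputs of those messages are fixed by the transcript. Adding $z$ to $R$ multiplies the first factor by at most $e$. It either leaves $L_A$ unchanged or adds $z$ to it, so by Theorem~\ref{thm:flag} it multiplies the remaining product by at most $e^{\kappa c_A(z)}\le e$. Hence $g(R+z)\le e^2g(R)$. By Lemma~\ref{lem:subsample}, Bob's view is $\eps$-DP in $S_A$. The other direction is symmetric.

\paragraph{Good events.} Let $R:=R_A+R_B$ and $\widetilde S:=L_A+L_B+H_A+H_B$. Pointwise,
\[
L_P+H_P-R_P=(R_P+N_P-\Lambda)_+-(R_P-\Lambda)_+ ,
\]
which is at most $|N_P|$ in absolute value. Suppose that $|N_P(z)|\le\Lambda/4$. Then the difference at $z$ vanishes if $R_P(z)\le3\Lambda/4$, and it is at most $R_P(z)/3$ in absolute value otherwise. Therefore, for every $U\subseteq Z$,
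\begin{equation}\label{eq:effective}
|\widetilde S(U)-R(U)|\le\frac{R(U)}3+\Delta,\qquad\Delta:=\sum_{P,z}|N_P(z)|\,\one\{|N_P(z)|>\Lambda/4\}.
\end{equation}
Summing a geometric series gives $\E e^{\Delta/2}\le(1+3e^{-\Lambda/8})^{4m}$. This is at most $e^d$, since~\eqref{eq:tau} implies $\Lambda\ge8\ln(12m/d)$. So, except with probability $\beta/3$,
\[
\Delta\le2d+2\ln(3/\beta)\le2^{-18}\tau .
\]

Each $L_P$ satisfies the hypotheses of part~2 of Theorem~\ref{thm:flag}. Call a round \emph{good} if (a) and (b) hold for both parties. Given the past, a round fails to be good with probability at most $2^{-6D}$. The probability that at least $T/4$ rounds fail is thus at most $2^T2^{-6DT/4}\le2^{-DT}\le\beta/3$, using $D\ge2$.

We assume from now on that $\Delta\le2^{-18}\tau$ and that fewer than $T/4$ rounds fail. Each case below uses one more event, which fails with probability at most $\beta/3$.

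\paragraph{Case 1: Far holds.} By a Chernoff bound, $R(V(w))\ge qt/2$ for all $w\in W$, except with probability $|W|e^{-qt/8}$. This is at most $\beta/3$ by~\eqref{eq:tau} and~\eqref{eq:T}. Then~\eqref{eq:effective} gives $\widetilde S(V(w))\ge12000\tau-\Delta\ge9000\tau$ for all $w$.

We claim that in a good round, the classifiers outside $\Fc_A\cup\Fc_B\cup\Fc_H$ have $\nu$-mass less than $2^{-D}$. Otherwise, apply Lemma~\ref{lem:cluster} to $\widetilde S$, with $k=9000\tau$ and with $\nu$ conditioned on these classifiers. We obtain an unflagged set $\Cc$ with $\nu(\Cc)\ge8^{-D}$, such that a random pair $\omega$ from $\nu|_\Cc$ has $\widetilde S(U_\omega)\ge3\tau$ with probability at least $1/2$. Since $\Cc$ avoids $\Fc_H$, each such pair has $L_A(U_\omega)\ge\tau$ or $L_B(U_\omega)\ge\tau$. One of these two events has probability at least $1/4$, contradicting~(b).

Consequently, a good round multiplies $\sum_w2^{-Df(w)}$ by at most $2^{-D}+2^{-D}\le2^{-D/2}$, and no round increases this sum. By~\eqref{eq:T}, at the end
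\[
\sum_w2^{-Df(w)}\le|W|\,2^{-3DT/8}<2^{-DT/4}.
\]
So $f(w)>T/4$ for all $w$, and the output is $\Far$.

\paragraph{Case 2: Match holds.} Take $c:=2^{-38}$, and let $w^\star\in W$ make at most $ct$ mistakes on the pooled data. Then $\E\,R(V(w^\star))\le cqt\le2^{-22}\tau$. A sum of independent indicators is at least $x$ with probability at most $2^{-x}$ whenever $x$ is at least six times its mean. By~\eqref{eq:tau} and~\eqref{eq:T}, it follows that $R(V(w^\star))\le2^{-19}\tau$ except with probability $\beta/3$. Then~\eqref{eq:effective} gives $\widetilde S(V(w^\star))\le2^{-17}\tau$.

Thus $w^\star\notin\Fc_H$, and by~(a), neither party flags $w^\star$ in a good round. Hence $f(w^\star)<T/4$, and the output is $\Match$.
\end{proof}

\begin{thebibliography}{99}\small

\bibitem{BLR13} A.~Blum, K.~Ligett and A.~Roth. A learning theory approach to noninteractive database privacy. \emph{J.~ACM}, 2013.

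\bibitem{BEHW89} A.~Blumer, A.~Ehrenfeucht, D.~Haussler and M.~K.~Warmuth. Learnability and the Vapnik--Chervonenkis dimension. \emph{J.~ACM}, 1989.

\bibitem{BKMS19} M.~Braverman, G.~Kol, S.~Moran and R.~R.~Saxena. Convex set disjointness, distributed learning of halfspaces, and LP feasibility. arXiv:1909.03547, 2019.

\bibitem{CGLS15} K.~L.~Clarkson, B.~G\"artner, J.~Lengler and M.~Szedl\'ak. Random sampling with removal. arXiv:1512.04226, 2015.

\bibitem{CS89} K.~L.~Clarkson and P.~W.~Shor. Applications of random sampling in computational geometry, II. \emph{Discrete Comput.\ Geom.}, 1989.

\bibitem{FRPU94} U.~Feige, P.~Raghavan, D.~Peleg and E.~Upfal. Computing with noisy information. \emph{SIAM J.~Comput.}, 1994.

\bibitem{Fit26} J.~Fitzsimons. Pure-DP statistical query release at the conjectured square-root rate. arXiv:2607.20418, 2026.

\bibitem{GGKKKMS25} B.~Ghazi, C.~Guzm\'an, P.~Kamath, A.~Knop, R.~Kumar, P.~Manurangsi and S.~Sachdeva. PREM: Privately answering statistical queries with relative error. arXiv:2502.14809, 2025.

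\bibitem{GKKMS24} B.~Ghazi, P.~Kamath, R.~Kumar, P.~Manurangsi and A.~Sealfon. Individualized privacy accounting via subsampling with applications in combinatorial optimization. \emph{ICML}, 2024. arXiv:2405.18534.

\bibitem{GP23} L.~Gretta and E.~Price. Sharp noisy binary search with monotonic probabilities. arXiv:2311.00840, 2023.

\bibitem{HPBFZ26} M.~Haghifam, K.~K.~Patel, A.~Blum, G.~Fanti and J.~Ziani. Should we combine our data? Algorithms and limits for privately assessing data sharing. arXiv:2611.03599, 2026.

\bibitem{HR10} M.~Hardt and G.~N.~Rothblum. A multiplicative weights mechanism for privacy-preserving data analysis. \emph{FOCS}, 2010.

\bibitem{Hau95} D.~Haussler. Sphere packing numbers for subsets of the Boolean $n$-cube with bounded Vapnik--Chervonenkis dimension. \emph{J.~Combin.\ Theory Ser.~A}, 1995.

\bibitem{HW87} D.~Haussler and E.~Welzl. $\eps$-nets and simplex range queries. \emph{Discrete Comput.\ Geom.}, 1987.

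\bibitem{KK07} R.~M.~Karp and R.~Kleinberg. Noisy binary search and its applications. \emph{SODA}, 2007.

\bibitem{Kel97} F.~Kelly. Charging and rate control for elastic traffic. \emph{European Trans.\ Telecommunications}, 1997.

\bibitem{LW94} N.~Littlestone and M.~K.~Warmuth. The weighted majority algorithm. \emph{Inform.\ and Comput.}, 1994.

\bibitem{Mat95} J.~Matou\v{s}ek. On geometric optimization with few violated constraints. \emph{Discrete Comput.\ Geom.}, 1995.

\bibitem{MMPRTV10} A.~McGregor, I.~Mironov, T.~Pitassi, O.~Reingold, K.~Talwar and S.~Vadhan. The limits of two-party differential privacy. \emph{FOCS}, 2010.

\bibitem{MT07} F.~McSherry and K.~Talwar. Mechanism design via differential privacy. \emph{FOCS}, 2007.

\bibitem{Nis93} N.~Nisan. The communication complexity of threshold gates. In \emph{Combinatorics, Paul Erd\H{o}s is Eighty}, 1993.

\end{thebibliography}

\appendix
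\section{Helper Lemmas}

The first lemma is~\cite[Theorem~1.1]{GP23} with target $2/5$ and tolerance $1/80$.

\begin{lemma}[Noisy binary search]\label{lem:nbs}
Consider coins with unknown heads probabilities $p_0\le\dots\le p_b$, where $p_0<2/5<p_b$, and let $\delta\in(0,1/2)$. There is an algorithm that makes $O(\log(b+1)+\log(1/\delta))$ adaptively chosen flips and, with probability at least $1-\delta$, returns $j<b$ with $p_j<2/5+1/80$ and $p_{j+1}>2/5-1/80$.
\end{lemma}

In the next two lemmas, $Y\subseteq Z$ is nonempty, $\lambda$ is a positive function on $Y$, and $\eta\in(0,1/2]$. The first is Haussler's bound for classes of VC dimension at most $d$.

\begin{lemma}[Covers~\cite{Hau95}]\label{lem:haussler}
There is a family of at most $e(d+1)(2e/\eta)^d$ subsets of $Y$ such that for every $w\in W$, some member $E$ has $\lambda(E\triangle(Y\cap V(w)))\le\eta\lambda(Y)$.
\end{lemma}

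The second is a weighted form of the container lemma of Braverman, Kol, Moran and Saxena~\cite[Theorem~2.6]{BKMS19}, and the proof follows their approach. We do not use the sharper bound $(2/\eta)^{O(d)}$ quoted in~\cite[Lemma~4.5]{HPBFZ26}, whose dependence on $d$ we could not confirm.

\begin{lemma}[Inner approximations]\label{lem:containers}
There is a family of at most $(2d/\eta)^{O(d)}$ subsets of $Y$ such that for every $w\in W$, some member $E$ satisfies $E\subseteq V(w)$ and $\lambda((Y\cap V(w))\setminus E)\le\eta\lambda(Y)$.
\end{lemma}

\begin{proof}
By~\eqref{eq:linear} and the finiteness of $W$, there are numbers $b'_z$ such that the sets
\[
Q(v):=\{z\in Y:\ip{a_z}v\ge b'_z\},\qquad v\in\R^d,
\]
satisfy $Q(w)=Y\cap V(w)$ for all $w\in W$. These sets form a class of VC dimension at most $d+1$. The class of sets $Q(v)\setminus\bigcap_{j=0}^dQ(v_j)$ therefore has VC dimension $O(d^2\log(2d))$~\cite{BEHW89}. By the $\eps$-net theorem~\cite{HW87,BEHW89}, some $N\subseteq Y$ of size $(2d/\eta)^{O(1)}$ meets every set of this class whose $\lambda$-mass exceeds $\eta\lambda(Y)$.

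Fix a cube containing $W$. For $w\in W$, let $K_w$ be the polytope of points $v$ in the cube with $Q(v)\supseteq N\cap Q(w)$. It contains $w$ and is defined by at most $s:=|N|+2d$ inequalities. By the Sauer--Shelah lemma, there are at most $(s+1)^d$ such polytopes. Fix a vertex of each nonempty face of each of them.

Start at $w$, with $K_w$ as the current face. If the current point is the chosen vertex of the current face, stop. Otherwise, follow the ray from that vertex through the current point to the last point that lies in the face. There, an inequality is tight that is not tight on the whole face. Pass to the smaller face defined by that inequality, and repeat. The process stops after at most $d$ steps, and $w$ is a convex combination of the chosen vertices $v_0,\dots,v_j$ of the faces visited.

Put $E:=\bigcap_{i\le j}Q(v_i)$. Convexity gives $E\subseteq Q(w)$. Since each $v_i$ lies in $K_w$, we also have $E\supseteq N\cap Q(w)$. So $Q(w)\setminus E$ misses $N$ and has mass at most $\eta\lambda(Y)$. Finally, $E$ is determined by $K_w$ and a sequence of at most $d$ inequalities. This leaves at most $(s+1)^{2d}=(2d/\eta)^{O(d)}$ possibilities.
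\end{proof}

\end{document}
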